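# Distributed Bandit Learning for Arbitrary Algorithms: How Much Communication Does It Take to Match a Centralized Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much $M$ agents must communicate to match an arbitrary centralized bandit algorithm. Consider $K$ arms, horizon $T$, and a reward class $\mathcal F$ of eluder dimension $d$. We show that every single-agent algorithm can be turned into a protocol that sends $\tilde O(Md\log|\mathcal F|)$ numbers. On every instance, its regret exceeds that of the algorithm by only a factor polylogarithmic in $KMT$ and an additive term of the order of the communication. The cost falls to $\tilde O(Md)$ for linear classes. For algorithms that can bound their own gaps, it does not depend on the class at all. We prove that $\tilde\Omega(Md)$ messages can be necessary for near-minimax regret, even with only $d$ arms. For symmetric convex classes of dimension $d$, in contrast, $\tilde O(M+d)$ numbers suffice.

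## 1 Introduction

When $M$ agents face the same bandit for $T$ steps, the best they can do is to behave like one learner with $MT$ pulls. Wang, Hu, Chen and Wang [19] showed that they can come close to this with very little communication in two models, unstructured and linear bandits.

Their protocols, like most later ones, rebuild one particular algorithm and inherit its guarantee. A centralized learner can be far better than such a guarantee when the instance is easy or when some arms are unusually informative. For a general reward class there is not even an evident algorithm to rebuild, since the general upper and lower bounds of [6] on minimax regret are separated by a gap depending on $\log|\mathcal F|$. Wang et al. asked whether one can stay close to centralized performance on each instance. They also conjectured that linear bandits need about $Md$ communication.

We answer the first question, up to logarithmic factors, for every algorithm and every class of bounded eluder dimension. We then examine the conjecture when the number of arms is polynomial and the benchmark is the minimax regret of the given class. Here the answer depends on the parameter set. The product $Md$ is the right order in general, while the sum $M+d$ suffices for norm balls.

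### 1.1 Problem Setting

**Communication Model.** We use the model of [19]. Agents exchange messages with a server between time steps, without delay. An agent's actions depend only on its own rewards, its random seeds and the messages it has received. Upper bounds count numbers of $O(\log(KMT))$ bits. The lower bound counts messages of any length.

**Distributed Structured Bandits.** A class $\mathcal F\subseteq[1/4,3/4]^K$ is known, and $f^*\in\mathcal F$ is unknown. Pulling arm $a$ gives an independent reward in $[0,1]$ with mean $f^*(a)$. Agents replace each reward $r$ by a Bernoulli$(r)$ bit, so we may take rewards to be Bernoulli. The range of the means keeps the noise of constant order. With $\Delta(a)=\max f^*-f^*(a)$, the total regret is
$$REG(T)=\sum_{t=1}^T\sum_{i=1}^M\Delta(a_{t,i}).$$

Let $R_{\mathcal A}(f,m)$ be the expected regret of a single-agent algorithm $\mathcal A$ in $m$ steps on the Bernoulli instance $f$. Put $R^*(m)=\inf_{\mathcal A}\sup_{f\in\mathcal F}R_{\mathcal A}(f,m)$ and $n=MT$. One agent can simulate any protocol, so no protocol has worst-case regret below $R^*(n)$.

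We assume $n\ge100$ and $\ln K\le n$. The letter $C$ denotes universal constants, and $\tilde O,\tilde\Omega$ hide powers of $\log(Kn)$.

**Dimensions.** Arms $a_1,\dots,a_s$ form an *$\epsilon$-eluder sequence* if for each $j$ there are $f,f'\in\mathcal F$ with
$$\sum_{i<j}(f-f')^2(a_i)\le\epsilon^2,\qquad |f-f'|(a_j)>\epsilon.$$
The *eluder dimension* [14] is the greatest length of such a sequence over $\epsilon\ge1/(4n)$, and is taken to be at least 1. A class is *linear of dimension $d$* if its members have the form $f(a)=\frac12+\langle\phi(a),\theta\rangle$, where $\theta$ and the known features $\phi(a)$ lie in the unit ball of $\mathbb R^d$. The set of allowed $\theta$ is arbitrary.

### 1.2 Our Results

| Setting | Protocol | Regret | Communication |
|---|---|---|---|
| Unstructured | [19] | $\tilde O(\sqrt{Kn})$ | $\tilde O(M)$ |
| Linear | [19] | $\tilde O(d\sqrt n)$ | $\tilde O(Md)$ |
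| Eluder dimension $d$ | Simulation (Sec. 3) | $\tilde O(R_{\mathcal A}(f^*,n))$ | $\tilde O(Md\log\lvert\mathcal F\rvert)$ |
| Linear | Simulation (Sec. 3) | $\tilde O(R_{\mathcal A}(f^*,n))$ | $\tilde O(Md)$ |
| Any class, known gap bounds $u_t$ | Simulation (Sec. 3) | $\tilde O(R_{\mathcal A}(f^*,n))$ | $\tilde O(M+M\,\mathbb E\sum_tu_t^2)$ |
| Symmetric convex | Design (Sec. 4) | $\tilde O(R^*(n)+\sqrt n)$ | $\tilde O(M+d)$ |
| A class with $d$ arms | Lower bound (Sec. 5.1) | $\tilde O(R^*(n)+\sqrt n)$ | $\tilde\Omega(Md)$ |

Table 1: Earlier and new results. The algorithm $\mathcal A$ is arbitrary. The new upper bounds on regret omit an additive term of the order of the communication.

**Simulation-based Protocol:** Theorem 1 is the main result. It transfers any regret guarantee of $\mathcal A$, worst-case or instance-dependent, to $M$ agents. Applied to a minimax algorithm, it gives near-minimax regret whatever the minimax rate is.

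**Design-based Protocol:** Theorem 2 covers every arm set and every symmetric convex parameter set. Communication then takes only $O(\log n)$ rounds.

**Lower Bound:** Theorem 3 shows that the cost $Md$ in Theorem 1 is optimal for linear classes up to logarithms. It also shows that the $\tilde O(M)$ cost of unstructured bandits does not extend to structured ones.

## 2 Related Work

**Distributed Bandits.** Amani et al. [1] obtained nearly matching communication bounds of order $Md$ for stochastic contexts. Salgia and Zhao [15] studied the bit cost of distributed linear bandits. For bounded eluder dimension, optimistic algorithms have been parallelized [4] and made to update rarely [10]. Their regret bounds are polynomial in the dimension and the entropy of the class, and can be much larger than $R^*(n)$.

**Black-box Reductions.** Queues of stored rewards allow an arbitrary algorithm to run under delays [9] or on a network [8], but the rewards themselves are transmitted. The reduction of [13] for adversarial bandits communicates in every round. We know of no earlier reduction for classes of bounded eluder dimension that preserves regret on each instance with communication polylogarithmic in $K$ and $T$.

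**Noisy Queries.** Our main difficulty is to replace many weak observations by a few strong ones. Gavinsky et al. [7] showed that this can be costly when the output is long. Ben-David and Blais [2] conjectured that a logarithmic overhead suffices for computing Boolean functions, and Pednekar and Podder [12] recently gave a potential-function proof. Lemmas 3.1 and 3.2 are a statement of the same kind. They preserve the output distribution, allow observations of different strengths, and control the expected use of each arm separately. The last property is what preserves regret.

**Other Tools.** Lemma 3.3 uses the counting argument of [14] and a reward-independent query schedule as in [3]. Lemma 4.1 adapts the lower-bound argument of [6]. Section 4 also uses linear estimation over convex sets [5] and regret-aware experimental design [18]. Theorem 3 builds on pointer chasing [11].

## 3 A Simulation-based Protocol

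Fix an algorithm $\mathcal A$ with horizon $n_0\le n$.

### 3.1 Protocol Sketch

Call a block of pulls of one arm a *query*. The agents can share a query and report its result with $O(M)$ numbers. We therefore want to use few queries to sample the arm that $\mathcal A$ plays in a random round. Playing that arm for $n_0$ pulls has the same expected regret as running $\mathcal A$.

Suppose the mean of the $t$-th arm is known to within $w_t$. Feeding $\mathcal A$ synthetic rewards changes the law of its history by a relative entropy of up to about $\sum_tw_t^2$. Making this sum small costs a factor of the dimension in samples.

Our protocol avoids generating the history. It is built backward from the last round. Given policies for continuing after reward 0 and after reward 1, we run their mixture and correct it with a query only when they visibly diverge. The probability of a correction is at most about
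$$kw_t^2+I_t/k.$$
Here $k$ is an oversampling factor, and $I_t$ is the information that the later queries and the output carry about this reward. If there are $Q$ queries, then $\sum_tI_t=O(Q\log(Kn))$. Hence $k\approx\log(Kn)$ gives a bound on $Q$.

### 3.2 Protocol Description

Set
$$k=10^5\ln(Kn),\qquad J=\lceil\log_2n\rceil+3,\qquad h_0=0,\qquad h_j=2^{j-J+2}\quad(1\le j\le J).$$
Thus $h_1\le1/n$ and $h_J=4$.

**Certifiers.** A *certifier* runs alongside $\mathcal A$. Once $\mathcal A$ has chosen $a_t$, the certifier announces a center $p_t\in[1/4,3/4]$ and a width $w_t$. It may then toss a coin and request the sum of $m_t\le n^4$ extra rewards of $a_t$, which $\mathcal A$ does not see. We put $m_t=0$ if it requests none, and require that:

- $\mathbb E[m_t\mid\text{past},a_t]\le60k\ln n$;
- with probability at least $1-n^{-5}$, every interval is *valid*, meaning $|f^*(a_t)-p_t|\le w_t$.

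Its *cost* is
$$\Gamma=1+\mathbb E\sum_{t\le n_0}\Big(\mathbf 1\{m_t>0\}+\min\{1,kw_t^2\}\Big).$$
We round so that $p_t,w_t$ are multiples of $1/(4n)$ and $1/n\le w_t\le1$. Validity is kept by adding at most $2/n$ to $w_t$. Since $k=O(n)$, this changes $\Gamma$ by at most a constant factor.

**Queries.** There are two kinds, and each is labelled by the step of the simulation that it belongs to.

- A *sum query* pulls an arm $m$ times and returns the sum.
- A *probe* $(t,a,p,w,j)$ sets $\delta_j=2w+h_j/k$ and pulls $a$ for $\lceil14\ln n/\delta_j^2\rceil$ times. If the average is $\bar r$, it returns a random sign whose mean is $(\bar r-p)/\delta_j$ truncated to $[-1,1]$.

**Policies.** A *policy* is a randomized rule that asks a bounded number of queries and outputs an arm. A *move* is a choice of the next query or of the output. The *transcript* lists the queries, their answers and the output.

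For a transcript prefix $z$, let $\pi(z)$ be the probability that the policy makes the moves in $z$ when it is given the answers in $z$. This function determines the policy and does not involve the distribution of the answers.

**Merging.** Given policies $\pi_0,\pi_1$ and data $(t,a,p,w)$ with $kw^2<1$, put
$$\bar\pi=p\pi_1+(1-p)\pi_0,\qquad b=\frac{\pi_1-\pi_0}{\bar\pi}\in[-4,4].$$
Along a run of $\bar\pi$, the value $b$ is a martingale starting at 0. It is computable from the run, and changes only at moves.

We subdivide moves so that $b$ never jumps over the first level $\pm h_j$ that it has not yet reached. Each move is a mixture of moves with at most two outcomes and mean-zero increment. If such a move could overshoot, first make the mean-zero move to its two endpoints truncated to $[-h_j,h_j]$. On landing at a truncated endpoint, repeat with the original endpoints. This does not change the law of the transcript.

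Let $\tau_j$ be the first time that $|b|=h_j$, or the end of the run if this never happens. Put $\alpha_j=2h_j\delta_j$, and note that $\sum_j\alpha_j\le32w+43/k<1$. The *merged policy* acts as follows.

1. Select level $j$ with probability $\alpha_j$, and no level with the remaining probability. Start running $\bar\pi$.
2. If $j$ was selected and $|b|$ reaches $h_{j-1}$, ask the probe $(t,a,p,w,j)$. Call its answer $\xi$.
3. From then until $\tau_j$, multiply the probability of each move by the ratio of the new to the old value of
$$1+\xi\,\frac{b-b_{\tau_{j-1}}}{2h_j}.\tag{1}$$
Afterwards continue with $\bar\pi$.

Up to time $\tau_j$, expression (1) is a nonnegative martingale, so step 3 defines valid probabilities.

**The Tree.** The joint run of $\mathcal A$ and the certifier is a finite tree. A last random step outputs $a_t$ for a uniform $t\le n_0$. We attach a policy to each node, starting from the leaves.

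- At a leaf, output its arm.
- At a random choice with known probabilities, mix the children's policies.
- At a request of the certifier, ask that sum query and follow the corresponding child.
- At a reward of $\mathcal A$ with $kw_t^2\ge1$, do the same with a sum query of one pull.
- At any other reward, called *hidden*, merge the two children's policies using $(t,a_t,p_t,w_t)$.

> **Protocol 1: Server**
> 1. Run the policy of the root.
> 2. For each query of $m$ pulls, send its arm and size to all agents, collect their sums and compute the answer.
> 3. Send the output arm to all agents.
>
> **Protocol 1: Agent $i$**
> 1. For each query, pull its arm $\lceil m/M\rceil$ times and return the sum of your share of the $m$ rewards.
> 2. Pull the output arm for the remaining time.

Execution stops when the horizon is reached.

### 3.3 Analysis

**Lemma 3.1.** *Suppose that $\pi_0,\pi_1$ do not use the probes $(t,a,p,w,j)$. Suppose also that these probes have means $x/\delta_j$ for a common $x$ with $|x|\le w$ and $p+x\in[1/4,3/4]$. Let $Y\sim\mathrm{Bernoulli}(p+x)$, and let $Z$ be the transcript of $\pi_Y$. Then:*

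*(a) the transcript of the merged policy, with its new probe deleted, has the law of $Z$;*

*(b) the new probe of level $j$ is asked with probability at most $\alpha_j$;*

*(c) some new probe is asked with probability at most $1/n+8kw^2+3300\,I(Y;Z)/k$.*

*Proof.* Let $P_0,P_1,\bar P$ be the transcript laws of $\pi_0,\pi_1,\bar\pi$. The answer probabilities cancel in ratios. So the law of $Z$ has density $1+xb_{\rm end}$ with respect to $\bar P$.

Put $D_j=b_{\tau_j}-b_{\tau_{j-1}}$. Given level $j$, averaging (1) over $\xi$ shows that the run has density
$$1+\frac{xD_j}{2h_j\delta_j}=1+\frac{xD_j}{\alpha_j}.$$
Averaging over the level gives $1+x\sum_jD_j$. This equals $1+xb_{\rm end}$, because $b$ is constant once $|b|=4$. This proves (a), and (b) is immediate.

For (c), let $b^*=\max|b|$, and take expectations along a run of $\bar\pi$. The probability in question is $\sum_j\alpha_j\Pr(b^*\ge h_{j-1})$. We have $\alpha_1\le1/n$, and geometric summation gives
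$$\sum_{j\ge2}\alpha_j\mathbf 1\{b^*\ge h_{j-1}\}\le16wb^*+\frac{32(b^*)^2}{3k}\le8kw^2+\frac{19(b^*)^2}{k}.$$
By Doob's inequality, $\mathbb E(b^*)^2\le4\,\mathbb Eb_{\rm end}^2$.

Write $p'=p+x$, and let $P'$ be the law of $Z$. Then $P'\le3\bar P$ and
$$\Pr(Y=1\mid Z)-p'=p'(1-p')\frac{P_1-P_0}{P'}.$$
Pinsker's inequality yields
$$I(Y;Z)\ge2\Big(\frac3{16}\Big)^2\sum_z\frac{(P_1-P_0)^2}{P'}\ge\frac3{128}\,\mathbb Eb_{\rm end}^2.$$
Since $76\cdot128/3<3300$, (c) follows. ∎

We first analyze the root policy with *ideal answers*. Sum queries are answered truthfully. The probe $(t,a,p,w,j)$ has mean exactly $x/\delta_j$, where $x$ is $f^*(a)-p$ truncated to $[-w,w]$.

The *ideal run* is the walk down the tree in which each hidden reward is Bernoulli$(p+x)$. It can be coupled to agree with the true run of $\mathcal A$ and the certifier until an interval is invalid. The two runs thus differ with probability at most $n^{-5}$.

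**Lemma 3.2.** *With ideal answers, the root policy has the following properties, where $(a_t,p_t,w_t)$ refers to the ideal run.*

*(a) Its output has the same law as that of the ideal run.*

*(b) It asks a probe $(t,a,p,w,\cdot)$ with probability at most $\Pr((a_t,p_t,w_t)=(a,p,w))$.*

*(c) Its expected number of pulls of each arm $a$ is at most $Ck\log^2n\sum_t\Pr(a_t=a)$.*

*(d) Its expected number of queries is $O(\Gamma)$.*

*Proof.* Pad the tree to a fixed depth $N$, and let $\sigma_0,\dots,\sigma_N$ be the nodes visited by the ideal run. Each node records the whole history. Let $P_\sigma$ be the transcript law of the policy at $\sigma$.

Deleting the query of step $s$, if there is one, maps $P_{\sigma_{s-1}}$ to $\mathbb E[P_{\sigma_s}\mid\sigma_{s-1}]$. At a hidden reward this is Lemma 3.1(a), and at other steps it holds by construction.

We now define transcripts $Z_N,\dots,Z_0$ on the same probability space as the run. Let $Z_N$ be its output. Given the run and $Z_N,\dots,Z_s$, draw $Z_{s-1}$ from $P_{\sigma_{s-1}}$ conditioned on its deletion being $Z_s$. By backward induction, $Z_s$ has law $P_{\sigma_s}$ given $\sigma_s$. Moreover, $Z_s$ is obtained from $Z_0$ by deleting the queries of the first $s$ steps.

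This proves (a). It also shows that a query of step $s$ occurs in $Z_0$ exactly when it occurs in $Z_{s-1}$, which gives (b).

For (c), consider round $t$, in which only $a_t$ is queried. Sum queries use at most $60k\ln n+1$ pulls in conditional expectation. By Lemma 3.1(b) and $\delta_j\ge h_j/k$, probes use at most
$$\sum_j2h_j\delta_j\cdot\frac{15\ln n}{\delta_j^2}\le30kJ\ln n.$$

For (d), let $Q$ be the expected number of queries. Regard a query with its answer, or an output, as one symbol. There are at most $Kn^{10}$ symbols, and transcripts are prefix-free. Hence $H(Z_0)\le10(Q+1)\ln(Kn)$. Since $Z_s$ is a function of $Z_0$, the chain rule gives
$$\sum_sI(\sigma_s;Z_s\mid\sigma_{s-1})\le\sum_sI(\sigma_s;Z_0\mid\sigma_{s-1})=I(\sigma_N;Z_0)\le H(Z_0).$$
Now sum Lemma 3.1(c) over the hidden rewards, and add the sum queries. The cost of the certifier in the ideal run is at most $\Gamma+2n^{-4}$, so
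$$Q\le C\Gamma+\frac{3300}{k}H(Z_0)\le C\Gamma+\frac{Q+1}3.$$
As $Q\le2n$ is finite, $Q=O(\Gamma)$. ∎

It remains to construct certifiers.

**Lemma 3.3.** *There is a certifier of cost $O(\Gamma_0)$ in each of the following cases.*

*(a) $\mathcal F$ is finite with eluder dimension $d$, and $\Gamma_0=d\log(|\mathcal F|n)\log n$.*

*(b) $\mathcal F$ is linear of dimension $d$, and $\Gamma_0=d\log^2n$.*

*(c) There are known functions $u_t$ of $a_t$ and the preceding history of $\mathcal A$ such that, with probability at least $1-n^{-6}$, $\Delta(a_t)\le u_t$ for all $t$. Here $\Gamma_0=\log n+\log(Kn)\,\mathbb E\sum_tu_t^2$.*

*Proof.* In (a) and (b), if $w_t>1/n$, the certifier requests $\lceil w_t^{-2}\rceil$ rewards with probability $\min\{1,kw_t^2\}$. Otherwise it requests none. The conditional mean of $m_t$ is at most $k+1$. The cost is at most twice the expected number of requests, plus $O(1)$. Denote the arms, sizes and averages of past requests by $a_i,m_i,\bar r_i$.

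**(a)** Put
$$\mathcal L(f)=\sum_im_i(f(a_i)-\bar r_i)^2,\qquad\|g\|^2=\sum_im_ig(a_i)^2,\qquad\beta=\ln(|\mathcal F|n^5).$$
Hoeffding's lemma, Ville's inequality and a union bound show that, with probability at least $1-n^{-5}$,
$$\mathcal L(f)-\mathcal L(f^*)\ge\tfrac12\|f-f^*\|^2-\beta$$
for all $f$ and all times. On this event the set $G=\{f:\mathcal L(f)\le\min\mathcal L+\beta\}$ contains $f^*$, and its members satisfy $\|f-f^*\|^2\le4\beta$.

Let $p_t$ and $\omega$ be the midpoint and length of the range of $\{f(a_t):f\in G\}$. If $\omega\le1/n$, put $w_t=1/n$. Otherwise let $w_t$ be the power of two with $w_t/2<\omega\le w_t$.

Consider the requests made at one width $w$. At each of them, some $f\in G$ has $|f-f^*|(a_t)>w/4$. Over the earlier requests of this width, $(f-f^*)^2$ sums to at most $4\beta w^2=64\beta(w/4)^2$. Keep $\lceil64\beta\rceil$ lists, and append $a_t$ to a list on which this sum is at most $(w/4)^2$. Every list is a $(w/4)$-eluder sequence, so it has length at most $d$. There are $O(\log n)$ widths, and hence $O(d\beta\log n)$ requests.

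**(b)** Let
$$V=I+\sum_im_i\phi(a_i)\phi(a_i)^\top,\qquad\hat\theta=V^{-1}\sum_im_i(\bar r_i-\tfrac12)\phi(a_i).$$
Let $p_t$ be $\frac12+\langle\phi(a_t),\hat\theta\rangle$ truncated to $[1/4,3/4]$. Let $w_t=c\|\phi(a_t)\|_{V^{-1}}$, where $c=1+2\sqrt{\ln n}$.

Neither the arms of $\mathcal A$ nor the request schedule depends on the certifier's rewards, so we may condition on both. The bias of the prediction is at most $\|\phi(a_t)\|_{V^{-1}}$. By Hoeffding's inequality, its noise exceeds $2\sqrt{\ln n}$ times this quantity with probability at most $2n^{-8}$. This proves validity.

Each request multiplies $\det V$ by at least $1+c^{-2}$, and $\det V\le n^{4d}$. So there are $O(d\log^2n)$ requests.

**(c)** Keep an estimate $v$ of $\max f^*$ and an accuracy $e$, initially $1/2$ and $1/4$. Announce $p_t=v$ and $w_t=u_t+e$.

If $u_t\le e/4$ and $e>1/n$, request $\lceil56\ln n/e^2\rceil$ rewards with probability $\min\{1,ke^2\}$. After a request, set $v$ to the average truncated to $[1/4,3/4]$, and halve $e$. The average errs by more than $e/4$ with probability at most $2n^{-7}$. There are at most $\log_2n$ requests, so $|v-\max f^*|\le e$ is maintained with the required probability.

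Rounds with $u_t>e/4$ contribute at most $25k\,\mathbb E\sum_tu_t^2$ to the cost. Rounds eligible for a request contribute a constant times the expected number of requests. The other rounds contribute $O(k/n)=O(1)$. ∎

**Theorem 1.** *Let $\mathcal A$ be any single-agent algorithm with horizon $n_0\le n=MT$, and let $\Gamma_0$ be as in any case of Lemma 3.3. On every instance $f^*\in\mathcal F$, Protocol 1 has expected communication $O(M\Gamma_0)$ and*
$$\mathbb E\,REG(T)\le\Big(C\log(Kn)\log^2n+\frac n{n_0}\Big)R_{\mathcal A}(f^*,n_0)+CM\Gamma_0.$$
*In particular, in cases (a) and (b) there is a protocol with this communication and worst-case regret $O(\log(Kn)\log^2n\cdot R^*(n)+M\Gamma_0)$.*

*Proof.* We first compare real and ideal answers. Consider a probe with a valid interval. By Hoeffding's inequality, truncation occurs with probability at most $2n^{-7}$. Since $\delta_j\ge2/n$, its real and ideal means differ by at most $n^{-6}$.

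At most $n$ probes are asked. By Lemma 3.2(b), with ideal answers a probe with an invalid interval is asked with probability at most $n^{-4}$. So the two executions can be coupled to agree with probability at least $1-2n^{-4}$. Regret is at most $n$ and there are at most $2n$ queries. It therefore suffices to use ideal answers.

**Regret:** The ideal run has expected regret at most $R'=R_{\mathcal A}(f^*,n_0)+n^{-4}$. By Lemma 3.2(c), the queries have expected regret at most $CkR'\log^2n$. Sharing a query adds fewer than $M$ pulls, for a total of $O(M\Gamma_0)$ in expectation. By Lemma 3.2(a), the output arm has expected gap at most $R'/n_0$, and it is pulled at most $n$ times. The terms arising from $n^{-4}$ are $O(1)$ because $k=O(n)$. Stopping at the horizon only removes pulls.

**Communication:** Each query, and the output, takes $O(M)$ numbers. Lemma 3.2(d) gives the bound. ∎

## 4 A Design-based Protocol

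In this section $\mathcal F=\frac12+H$, where $H\subseteq[-1/4,1/4]^K$ is closed, convex and symmetric, and spans a space of dimension $d$.

### 4.1 Protocol Sketch

By symmetry, any direction in $H$ can be added to a shrunken copy of the current estimate without leaving the class. A minimax algorithm, run on that copy, must explore enough to control all these directions. The server takes its pull frequencies as the next design. The estimate stays at the server, and agents are told only which arms to pull.

### 4.2 Protocol Description

For a measure $q$ on arms, write $\|h\|_q^2=\sum_aq(a)h(a)^2$. Put $\rho(m)=(R^*(m)+\sqrt m)/m$.

We use leverage-score sampling [16, 17] in the following form. For every distribution $p$ on arms there is a random measure $q$ with $\mathbb Eq=p$ and expected support size $O(d\log(Kn))$. With probability at least $1-n^{-3}$, it satisfies $\|h\|_p\le2\|h\|_q$ on the span of $H$ and the constants.

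> **Protocol 2: Server**
>
> Set $\hat h=0$. For $m=1,2,4,\dots$ up to $n$:
> 1. Put $g=\frac12+\hat h/100$, $\hat\Delta(a)=\max\hat h-\hat h(a)$ and $\omega(a)=\hat\Delta(a)/50+10\rho(m)$.
> 2. Take the distribution $p$ of Lemma 4.1 for $(g,m)$, and sample $q$ from it.
> 3. List $N(a)=\lceil200m\ln(Kn)\,q(a)\rceil$ pulls of each arm consecutively. Pad the list with fewer than $M$ pulls and give each agent an equal segment, as in [19].
> 4. Form the estimates $\tilde h(a)$ of Lemma 4.2. Replace $\hat h$ by an element of $H$ within $2\omega(a)$ of $\tilde h(a)$ for all $a$, if one exists.
>
> **Protocol 2: Agent $i$**
>
> Perform the assigned pulls and return one sum per arm.

### 4.3 Analysis

**Lemma 4.1.** *For every $g\in\mathcal F$ and $m\ge1$ there is a distribution $p$ with $\max g-\mathbb E_pg\le5\rho(m)$ such that every $f\in\mathcal F$ with $\|f-g\|_p\le1/(10\sqrt m)$ satisfies $\max f\le\max g+5\rho(m)$.*

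*Proof.* Take an $m$-step algorithm with worst-case regret at most $R=R^*(m)+1$. Run it on $g$, and stop as soon as its regret measured by $g$ exceeds $4R+2\sqrt m$. Fill any remaining steps with a best arm $a_g$ of $g$. Let $p$ be the equal mixture of $a_g$ and the arm in a uniform step. The first claim follows from the stopping rule.

Fix $f$ as in the statement, and let $U=\sum_t(f-g)^2(a_t)$ over the stopped run. Then $\mathbb E_gU\le1/50$. The laws of this run under $g$ and $f$ have relative entropy at most $\frac{16}3\mathbb E_gU$, so their total variation distance is below $1/4$. Under $f$, the run has $f$-regret at most $4R$ with probability at least $3/4$. Hence some run has both $f$-regret at most $4R$ and $U\le1$.

On that run, $\sum_t|f-g|(a_t)\le\sqrt m$. Also $\max g\le\max f+1/\sqrt m$, since $p(a_g)\ge1/2$. Its $g$-regret is therefore at most $4R+2\sqrt m$, and it lasts all $m$ steps. Comparing its two regrets gives $m(\max f-\max g)\le4R+\sqrt m\le5m\rho(m)$. ∎

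**Lemma 4.2.** *Let $h^*=f^*-\frac12$. If the sampling in step 2 succeeds, there are estimates, computed from the reported sums, with $|\tilde h(a)-h^*(a)|\le2\omega(a)$ for all $a$ with probability at least $1-n^{-3}$.*

*Proof.* If $h\in H$ and $\|h\|_p\le1/(5\sqrt m)$, then $g\pm h/2\in\mathcal F$, and Lemma 4.1 gives $|h(a)|\le\omega(a)$. Put $\kappa=\sqrt{2\ln(Kn)}$. By scaling, every $h\in H$ satisfies
$$|h(a)|\le\omega(a)\big(1+5\sqrt m\,\|h\|_p\big)\le\omega(a)\big(1+\|h\|_N/\kappa\big).$$
By the minimax theorem, there is $u$ with $\|u\|_N\le\omega(a)/\kappa$ and $h(a)-\langle u,h\rangle_N\le\omega(a)$ for all $h\in H$. By symmetry, the same bound holds in absolute value.

Set $\tilde h(a)=\sum_{a'}N(a')u(a')(\bar r_{a'}-\frac12)$, where $\bar r_{a'}$ is the average reward of $a'$. The bias is at most $\omega(a)$. The noise exceeds $\omega(a)$ with probability at most $2e^{-2\kappa^2}=2(Kn)^{-4}$. A union bound finishes the proof. ∎

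**Theorem 2.** *For every symmetric convex class of dimension $d$, Protocol 2 has expected communication $O((M+d\log(Kn))\log n)$ and*
$$\mathbb E\,REG(T)\le C\log n\,\Big(\log(Kn)\big(R^*(n)+\sqrt n+d\big)+M\Big).$$

*Proof.* **Regret:** Failures of the sampling or of Lemma 4.2 contribute $O(1)$. Until one occurs, we claim that at the start of phase $m$,
$$|\hat h(a)-h^*(a)|\le\Delta(a)/4+e_m\quad\text{for all }a,$$
where $e_1=1/4$ and $e_{2m}=0.16e_m+40\rho(m)$. The claim for $m$ implies
$$\tfrac34\Delta-2e_m\le\hat\Delta\le\tfrac54\Delta+2e_m.$$
The next estimate then has error at most $4\omega\le0.1\Delta+e_{2m}$, which completes the induction.

Put $\Phi=R^*(n)+\sqrt n$. Since $m\rho(m)\le\Phi$, the recursion gives $me_m\le120\Phi$. Lemma 4.1 gives $\mathbb E_p\hat\Delta\le500\rho(m)$, so $\mathbb E_p\Delta=O(\Phi/m)$. As $\mathbb Eq=p$, a phase has expected regret $O((\Phi+d)\log(Kn)+M)$.

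There are $O(\log n)$ phases. A successful sample has total mass at least $1/4$, so the phases exhaust the horizon.

**Communication:** In each phase, the number of pairs of an agent and an assigned arm is at most $O(M+|\mathrm{supp}\,q|)$. Each pair takes $O(1)$ numbers. ∎

## 5 Discussion

### 5.1 Lower Bound

Theorem 2 fails for general parameter sets. Prior knowledge can create a long chain of experiments in which each one needs many agents.

**Theorem 3.** *There is a constant $C$ with the following property. Let $\Lambda\ge1$, and suppose that*
$$C\Lambda^2\log^5n\le d\le\min\Big\{T,\ \frac M{C\Lambda^2\log^5n}\Big\}.$$
*Then there is a linear class of dimension $d$ with at most $d$ arms on which every protocol with worst-case expected regret below $\Lambda(R^*(n)+\sqrt n)$ sends, on some instance, at least*
$$\frac{Md}{C\Lambda^2\log^9n}$$
*messages in expectation.*

The proof is in Appendix A. If also $T\ge Md^2\log^4n$, the additive term in case (b) of Theorem 1 is $O(\sqrt n)$. Protocol 1 then meets this regret target with $\Lambda=O(\log^3n)$, and its communication is optimal up to logarithms. A class on $d$ arms has eluder dimension at most $d$, so a cost of $\tilde\Omega(Md)$ is also unavoidable in case (a).

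### 5.2 Comparison of Simulation-based and Design-based Protocols

Protocol 2 communicates less, but it needs a symmetric convex class and matches only the worst-case regret. Protocol 1 matches any algorithm on each instance.

In Protocol 1 all agents pull the same arm at the same time, so each bears a $1/M$ share of the regret. For $M=1$, it converts any algorithm into one that switches arms $O(\Gamma_0)$ times in expectation. A latency of $\tau$ steps per message adds only $O(M\tau\Gamma_0)$ regret.

### 5.3 Future Work

Both protocols use unrestricted computation at the server, and efficient versions would be valuable. The logarithmic factors in Theorem 1 turn logarithmic regret into polylogarithmic regret, so sharp asymptotic constants are not preserved.

For nonlinear classes, a factor $\log|\mathcal F|$ separates our upper and lower bounds. We also do not know whether the eluder dimension can be removed from case (a) while keeping a loss polylogarithmic in $Kn$.

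## A Proof of Theorem 3

**Parameters.** Let $\lambda=\log_2n$ and $c=10^{-7}$. Let $W$ be the power of two in $[C_0\Lambda\lambda^4,2C_0\Lambda\lambda^4)$, where $C_0$ is a large constant and $C$ is large compared with $C_0^2$. Put $L=\lfloor d/(2W\lambda)\rfloor$, and let $P$ be the power of two in $[LW,2LW)$. Define $\epsilon$ and $h$ by
$$n\epsilon^2=cLW/\lambda^2,\qquad h=\lfloor1/(10\epsilon\lambda)\rfloor.$$
The hypotheses give
$$40\le L\le T,\qquad\log_2(WP)\le\lambda,\qquad T\epsilon^2\le W^{-2},\qquad n/h^2\le400cLW.$$

**The Class.** There are $L$ layers of $W$ nodes. Layer $\ell$ has a permutation $\sigma_\ell$ of $[W]$, and each node has a key of $\log_2P$ bits. The *content* of node $(\ell,v)$ consists of $\sigma_\ell(v)$ and its key. Each bit of content is encoded by one arm with mean $\frac12\pm\epsilon$.

The *path* is given by $v_1=1$ and $v_{\ell+1}=\sigma_\ell(v_\ell)$. Let $z^*$ be the exclusive-or of the keys on the path. There are $P$ further arms. Among them, arm $z^*$ has mean $\frac12+2\epsilon$ and the rest have mean $\frac12$.

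There are at most $d$ arms in all, and the class is linear with standard basis features. We draw the permutations and keys independently and uniformly.

A centralized learner follows the path, reading each bit with $\lceil\lambda/\epsilon^2\rceil$ pulls. Each bit is wrong with probability at most $n^{-2}$, and all gaps are at most $3\epsilon$. Hence $R^*(n)\le7L\lambda^2/\epsilon$. By the choice of constants,
$$R^*(n)+\sqrt n\le\epsilon n\Big(\frac{7\lambda^4}{cW}+\frac\lambda{\sqrt{cLW}}\Big)\le\frac{\epsilon n}{5\Lambda}.$$
It suffices to show that a protocol with at most $ML/(40W)$ expected messages has average regret at least $\epsilon n/5$.

**Exposed Nodes.** We first work in the *null model*, in which arm $z^*$ also has mean $\frac12$. Order the pulls by time, and within a step by agent. Let $S_a$ be the number of ones minus the number of zeros observed on arm $a$.

A node is *exposed* once one of its arms has $|S_a|=h$. When $W/2$ nodes of a layer have been exposed in this way, we expose the whole layer. The *frontier* is the first unexposed node of the path.

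Let $\mathcal G$ denote all seeds, the rewards so far and the contents of the exposed nodes. Given $\mathcal G$, the layers are independent. Any two contents of an unexposed node have likelihood ratio at most $e^{5\epsilon h\lambda}\le2$. As long as the frontier exists, this has two consequences.

(i) Every value of $z^*$ has conditional probability at most $2/P$. This follows by varying the key of the frontier.

(ii) Every node in a later layer is on the path with conditional probability at most $8/W$. Indeed, exchanging the pointers of two unexposed nodes changes the posterior weight by a factor of at most 4. More than $W/2$ values remain for the frontier's pointer, so each has probability at most $8/W$. The independent permutations that follow cannot increase the largest probability.

**Epochs.** After the messages preceding a step have been delivered, start a new epoch if the current one has lasted $\lceil20T/L\rceil$ steps, or if more than $M/W$ messages have been delivered since it began. A run with at most $ML/(20W)$ messages has at most $1+L/10\le L/8$ epochs. Below we consider only the first $\lfloor L/8\rfloor$ epochs.

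Call a pull *early* if its arm belongs to a path node in a layer beyond the frontier as it stood at the start of the epoch. At any step, at most $M/W$ agents have received a message during the current epoch. Such agents make at most $n/W$ pulls in total.

For the other pulls, let each agent run on from the start of each epoch for $\lceil20T/L\rceil\le21T/L$ steps, within the horizon and with no incoming messages. Its actual pulls agree with this run until a message arrives. The rewards of this run are within total variation distance $\sqrt{2T\epsilon^2}\le2/W$ of fair bits. With fair bits, its actions would be independent of the instance given $\mathcal G$. By (ii), each pull is thus early with probability at most $10/W$.

The expected number of early pulls is therefore at most
$$\frac nW+\frac L8\cdot M\cdot\frac{21T}L\cdot\frac{10}W\le\frac{28n}W.$$

**Progress Along the Path.** Given the instance, a pull of an unexposed node raises the sum of $S_a^2$ over its arms by at most $1+4\epsilon h\le2$ in expectation. A node exposed by its own arms has sum at least $h^2$ at that moment.

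Consequently, the expected number of path nodes exposed by their own arms before ever being the frontier at the start of an epoch is at most $56n/(Wh^2)$. Likewise, the expected number of wholly exposed layers is at most $4n/(Wh^2)$. Together these are at most $24000cL\le L/80$.

At most $L/8$ path nodes are the frontier at the start of an epoch. By Markov's inequality, the whole path is exposed with probability at most $1/70$.

**Conclusion.** Stop when the whole path is exposed, when epoch $\lfloor L/8\rfloor$ ends, or at the horizon, whichever comes first. Let $N^*$ count the pulls of $z^*$ until then. By (i), $\mathbb EN^*\le2n/P$ in the null model. The stopped null and true models, including the random instance, have relative entropy at most
$$\frac{2n}P\cdot\frac{16}3(2\epsilon)^2\le43c.$$
So, with probability at least $0.9$ in the true model, the path is not wholly exposed at the stopping time and $N^*\le n/2$.

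With probability at least $1/2$, at most $ML/(20W)$ messages are sent. When both events occur, the stopping time is the horizon, and at least $n/2$ pulls have gap at least $\epsilon$. The expected regret is therefore at least $0.4\cdot\epsilon n/2=\epsilon n/5$.

Finally, $ML/(40W)\ge Md/(C\Lambda^2\log^9n)$ for $C$ large enough. ∎
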